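# Extra Sensors Can Destabilize Joint Optimization-Estimation: The Exact Worst-Case Gain Margin for Small Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint algorithm of Guo et al. makes one gradient step on a state estimation (SE) problem for each primal-dual step on an optimal power flow (OPF) problem. We ask whether adding sensors can destabilize this loop, and how much loop gain is safe whichever sensors are installed. We consider time-invariant problems with a smooth strongly convex cost, a compact convex dispatch set, linear constraints, regularized multipliers, and linear measurements that respond to the dispatch. Let $L$ be the normalized loop gain, and let $\rho$ be the ratio of the dispatch speed to the slowest estimator speed. We prove that all such problems converge globally and exponentially for sufficiently small steps if and only if $L\le\Gamma(\rho)$, for an explicit function $\Gamma$. For an isotropic estimator the threshold is $1+\rho$. The two thresholds agree exactly when $\rho\le(1+\sqrt{13})/2$. Beyond that point $\Gamma$ stays below $8$ and tends to $8$, so extra sensors can reduce the margin by an unbounded factor. Sharpness is over general constraint and measurement matrices. We also give a linearized four-bus feeder that two accurate voltage sensors destabilize, however small the steps.

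## I. Introduction

Feedback-based OPF methods drive distributed energy resources (DERs) toward an optimal dispatch by inserting measured voltages into a primal-dual iteration [3]. Distribution networks have few sensors, so these voltages must be estimated. One can solve a weighted least squares (WLS) problem at every iteration [2]. Guo et al. [1] proposed a cheaper architecture, in which the estimator takes a single gradient step per OPF step.

In that architecture the sensors determine the dynamics of the estimate as well as its accuracy. Directions seen by accurate sensors are corrected quickly, and directions seen only through pseudo-measurements are corrected slowly. A new sensor increases the WLS gain matrix, so none of the estimator's decay rates decreases. *Can a new sensor nevertheless destabilize the loop, and what is the largest loop gain that is safe for every set of sensors?* The convergence proof in [1, Appendix A] does not answer this. It identifies the estimated voltages with the actual ones at every iteration, which removes the estimator's lag.

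Other work either avoids this lag or bounds its effect. The designs in [4], [5] pass the set-points to the estimator, so that the estimation error evolves independently of the optimizer. If the estimator is instead viewed as a stable plant, sufficient conditions come from time-scale separation [6], [8] or from matrix inequalities checked for each instance [7]. The closest result is [8, Theorem 3.6], on a continuous-time projected primal-dual controller. It covers general stable plants and time-varying data, but its admissible lag tends to zero with the dual regularization. The condition in [9] needs no time-scale separation, but it concerns gradient controllers without dualized constraints. None of these works gives a matching necessary condition for the loop studied here. Our contributions are as follows.

1) *Exact margin:* We give a necessary and sufficient condition for small-step convergence over all costs, dispatch sets, constraints and sensors with given bounds (Theorem 1). The threshold does not depend on the dimension, the regularization, the smoothness constant or the accuracy of the best sensor.

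2) *Cost of sensors:* Extra sensors leave the worst-case margin unchanged if and only if $\rho\le(1+\sqrt{13})/2$. For large $\rho$ they reduce it from $1+\rho$ to about $8$ (Theorems 2 and 3).

3) *A feeder example:* Two voltage sensors destabilize a linearized radial feeder that converges globally without them (Proposition 1). Hence, when measurements respond to the dispatch, the convergence statement [1, Lemma 3] needs an additional hypothesis.

The sufficiency proof uses O'Shea–Zames–Falb multipliers [10], in the form for gradients of convex functions familiar from [11]. Such tests can be conservative [14], although they are exact after a lifting of the nonlinearity [13]. Here we construct multipliers that reach the *linear* instability threshold for every $\rho$. The result is thus of Kalman-conjecture type. Barabanov's classical theorem of this type [12] concerns third-order systems with one scalar nonlinearity. Our loop has arbitrary dimension, two projections, and a lag matrix that need not commute with the other data.

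Section II sets up the model, Section III states the results, Section IV treats the feeder, and Section V concludes. The longer proofs are in the Appendix.

*Notation.* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the $\ell_2$ norm of a sequence. The superscript $H$ denotes the conjugate transpose. The projections onto $\mathcal X$ and onto the nonnegative orthant are $[\cdot]_{\mathcal X}$ and $[\cdot]_+$.

## II. Modelling and Problem Setup

### A. OPF and SE Problems

Let $u$ collect the active and reactive injections. The OPF problem is
$$\min_{u\in\mathcal X} f(u)\quad\text{subject to}\quad Au\le b .$$
For voltage regulation with the linear model $v=\mathbf Hu+v_0$, the matrix $A$ stacks $\mathbf H$ and $-\mathbf H$. We allow any matrix $A$ and any dimension. The set $\mathcal X$ may have empty interior, as it does when some loads are fixed. Following [1], we use the regularized Lagrangian $f(u)+\mu^\top(Au-b)-\frac\phi2|\mu|^2$.

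**Assumption 1.** The set $\mathcal X$ is nonempty, convex and compact. The cost $f$ is $m$-strongly convex, $m>0$, and has a Lipschitz gradient. Moreover, $\phi>0$ and $\|A\|\le a$.

The Lagrangian then has a unique saddle point $(u^*,\mu^*)$ over $u\in\mathcal X$, $\mu\ge0$.

**Assumption 2.** At step $k$ the operator measures $Bu^k$ plus noise and uses the WLS weight $\Sigma^{-1}$. The gain matrix $G=B^\top\Sigma^{-1}B$ satisfies $G\succeq gI$ with $g>0$.

As in [1, Remark 1], a pseudo-measurement is modelled as the true injection plus an error. Independent pseudo-measurements of all injections with variance $1/g$ give $G=gI$. Each further independent linear sensor adds a positive semidefinite matrix of rank one, and every $G\succeq gI$ arises in this way. The gradient of the WLS cost at $z$ is $G(z-u^k-\xi^k)$, where $\xi^k$ is the error of the fully solved estimate.

### B. The Joint Algorithm

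With relative step sizes $\gamma_u,\gamma_\mu,\gamma_z>0$, the algorithm is
$$\begin{aligned}
u^{k+1}&=\big[u^k-\epsilon\gamma_u(\nabla f(u^k)+A^\top\mu^k)\big]_{\mathcal X},\\
\mu^{k+1}&=\big[\mu^k+\epsilon\gamma_\mu(Az^k-b-\phi\mu^k)\big]_+,\\
z^{k+1}&=z^k-\epsilon\gamma_zG(z^k-u^k-\xi^k).
\end{aligned}\tag{1}$$
The analysis in [1] takes equal step sizes, and its simulations use different ones. Let $e^k=(u^k-u^*,\mu^k-\mu^*,z^k-u^*)$. An *instance* is a choice of $(f,\mathcal X,A,b,\phi,G)$ that satisfies Assumptions 1 and 2.

**Definition 1.** An instance is *small-step stable* if, for every sufficiently small $\epsilon>0$, there are $C<\infty$ and $\varrho<1$ such that the noise-free iterates satisfy $|e^k|\le C\varrho^k|e^0|$ for all $u^0\in\mathcal X$, $\mu^0\ge0$ and $z^0$.

The admissible range of $\epsilon$ may depend on the instance.

### C. Normalization

Define the *speed ratio* and the *loop gain* by
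$$\rho=\frac{\gamma_um}{\gamma_zg},\qquad L=\frac{\gamma_\mu a^2}{\gamma_z g\,m}.$$
Replace $\epsilon,\ f,\ (A,b),\ \phi,\ G,\ \mu$ by
$$\gamma_zg\,\epsilon,\quad \frac{\gamma_uf}{\gamma_zg},\quad \frac{\sqrt{\gamma_u\gamma_\mu}}{\gamma_zg}(A,b),\quad \frac{\gamma_\mu\phi}{\gamma_zg},\quad \frac Gg,\quad \sqrt{\frac{\gamma_u}{\gamma_\mu}}\,\mu .$$
This preserves the form of (1). In the proofs of the theorems we may therefore assume
$$\gamma_u=\gamma_\mu=\gamma_z=g=1,\qquad m=\rho,\qquad a^2=\rho L. \tag{2}$$

## III. The Gain Margin

### A. Main Results

With $s=i\omega$ and $P=s(s+\rho)$, define
$$\Gamma(\rho)=\inf_{\omega>0,\;h>0}\frac{\big(|(1+s)(P+h)|+|(1+s)P+h|\big)^2}{\rho\,h\,\omega^2}. \tag{3}$$

**Theorem 1 (Exact Margin).** Fix $m,g,a,\gamma_u,\gamma_\mu,\gamma_z>0$.

(a) If $L\le\Gamma(\rho)$, every instance is small-step stable. Moreover, for sufficiently small $\epsilon$ and noise with bounded second moments,
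$$\limsup_{j\to\infty}\frac1j\sum_{k=1}^j\mathbb E|e^k|^2\le C\sup_k\mathbb E|\xi^k|^2, \tag{4}$$
where $C$ depends on the instance but not on $\epsilon$.

(b) If $L>\Gamma(\rho)$, there is an instance with four injections, two constraints and a quadratic cost whose equilibrium is unstable for every $\epsilon>0$. Its gain matrix is obtained from $gI$ by adding two sensors.

**Theorem 2 (Shape of the Margin).** Let $\rho_c=(1+\sqrt{13})/2$. Then $\Gamma(\rho)=1+\rho$ for $\rho\le\rho_c$, and $\Gamma(\rho)<1+\rho$ for $\rho>\rho_c$. Furthermore,
$$\Gamma(\rho)\ge8-\frac{16}\rho\quad(\rho>0),\qquad \Gamma(\rho)\le8-\frac{16}{\rho+1}\quad(\rho\ge3). \tag{5}$$

Appendix B gives an algebraic parametrization of $\Gamma$ for $\rho>\rho_c$. The baseline without sensors is the following Routh–Hurwitz bound.

**Theorem 3 (Isotropic Estimator).** All instances with $G=gI$ are small-step stable if and only if $L\le1+\rho$. For sufficiency, $a$ need only bound the norm of $A$ on the linear span of $\mathcal X-\mathcal X$.

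These theorems answer the question of Section I. If $\rho\le\rho_c$, a tuning that is safe for all problems with $G=gI$ remains safe after any sensors are added. If $\rho>\rho_c$, then for each $L\in(\Gamma(\rho),1+\rho]$ some globally convergent loop is destabilized by two sensors. The ratio of the two margins grows like $\rho/8$.

**Remark 1 (Tuning).** For equal step sizes and $m\le\rho_cg$, the exact condition is $a^2\le m(m+g)$. Theorem 2 also gives $\inf_\rho\Gamma(\rho)=1$. Hence $\gamma_\mu a^2\le\gamma_zgm$ is the best rule that is safe for every DER step size $\gamma_u$.

**Remark 2.** The limit $8$ coincides with the secant bound $\sec^3(\pi/3)$ for three output strictly passive blocks [15]. That criterion is not used here, because the excess passivity of the multiplier update vanishes with $\phi$.

### B. Convergence Analysis

**Definition 2.** Let $\Lambda>0$ and $\emptyset\ne\mathcal K\subseteq[0,1]$. A *certificate for* $(\rho,\Lambda,\mathcal K)$ consists of a number $d\ge0$ and two functions
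$$\lambda(W)=\lambda_0+\theta W,\qquad \sigma(W)=\sigma_0(1+W/p^2),\qquad \lambda_0,\sigma_0,p>0,$$
with the following two properties. First,
$$\lambda_0/p^2+1/p\le\theta. \tag{6}$$
Second, with $R=4\sigma(\lambda-W/\rho)/\Lambda$, for all $W\ge0$ and $\kappa\in\mathcal K$,
$$\Delta_\kappa:=R(1+\kappa^2W)-(\kappa\lambda+\sigma-1)^2-W(d-\kappa)^2\ge0. \tag{7}$$

**Lemma 1.** Assume (2). Suppose that $(\rho,\Lambda,\mathcal K)$ has a certificate, that $\mathcal K$ contains the spectrum of $G^{-1}$, and that $\|A\|^2\le\rho\Lambda$. Then the instance is small-step stable and (4) holds. If $G=I$, the bound on $A$ is needed only on the span of $\mathcal X-\mathcal X$.

*Proof.* See Appendix A. ∎

**Lemma 2.** Let $\rho>0$.

(a) The triple $(\rho,1+\rho,\{1\})$ has a certificate.

(b) The triple $(\rho,\Lambda,[0,1])$ has a certificate for some $\Lambda\ge\Gamma(\rho)$, where $\Lambda=1+\rho$ if $\rho\le\rho_c$, and $\Lambda<1+\rho$ otherwise.

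*Proof.* See Appendix B. ∎

### C. Sharpness

**Lemma 3.** Assume (2). If $L>\Gamma(\rho)$, an instance as in Theorem 1(b) exists. If $L>1+\rho$, some scalar instance with $G=1$ is unstable for every $\epsilon>0$.

*Proof.* See Appendix C. ∎

*Proof of Theorems 1–3.* Theorem 1 follows from Lemmas 1, 2(b) and 3. Theorem 3 follows from Lemmas 1, 2(a) and 3. Lemmas 1 and 3 also rule out $\Lambda>\Gamma(\rho)$ in Lemma 2(b). Thus $\Lambda=\Gamma(\rho)$, which proves the first part of Theorem 2. The bounds (5) are proved in Appendix D. ∎

## IV. A Four-Bus Feeder

The extremal instances above use general matrices. Destabilization also occurs with the voltage constraints and voltage sensors of [1].

Consider the line $0$–$1$–$2$–$3$–$4$ with substation $0$. In suitable units, let the resistances be $1,1,1,22$, and let the reactances equal the resistances. The linearized DistFlow model has $\mathbf H=[\mathbf R\;\;\mathbf R]$, where
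$$\mathbf R=\begin{bmatrix}1&1&1&1\\1&2&2&2\\1&2&3&3\\1&2&3&25\end{bmatrix}.$$
The only adjustable injection is $p_1\in[-1,1]$. We fix $p_4=1$ and all other injections at zero. The cost is $\frac12|u-\bar u|^2$, where $\bar u$ has $p_1=p_4=1$ and zeros elsewhere. The limits are $|v_i-v_{0,i}|\le25-\phi$ at every bus. Take $(\gamma_u,\gamma_\mu,\gamma_z)=(16,2,1)$.

**Proposition 1.** Let $\phi>0$ be sufficiently small. With unit-variance pseudo-measurements alone, this feeder is small-step stable. If sufficiently accurate voltage sensors are added at buses 1 and 3, its equilibrium is unstable for every $\epsilon>0$.

*Proof.* Without sensors, $G=I$ and $\rho=16$. The column of $A$ for $p_1$ has squared norm $8$. So Theorem 3 applies with $L=16<17$.

At equilibrium $p_1=0$, the upper limit at bus 4 has multiplier $1$, and all other limits are slack. Near the equilibrium the other multipliers remain zero if they start at zero. The iteration on the remaining errors is then linear, with a matrix of the form $I+\epsilon\mathcal J$.

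Let $h_i^\top$ be row $i$ of $\mathbf H$, and let $\mathbf e_1$ be the coordinate vector of $p_1$. Every zero with $\operatorname{Re}s>0$ of
$$(s+2\phi)(s+16)+32\,h_4^\top(I+sG^{-1})^{-1}\mathbf e_1 \tag{8}$$
is an eigenvalue of $\mathcal J$. As the sensor variances tend to zero, $G^{-1}\to I-\Pi$, where $\Pi$ is the orthogonal projection onto $\operatorname{span}(h_1,h_3)$. The normal equations give $\Pi h_4=7h_3-8h_1$. Hence $h_4^\top\Pi\mathbf e_1=-1$, whereas $h_4^\top\mathbf e_1=1$. As $\phi\to0$ as well, (8) converges locally uniformly on $\operatorname{Re}s>0$ to
$$s(s+16)+32\,\frac{1-s}{1+s}=\frac{s^3+17s^2-16s+32}{1+s}.$$
The numerator has a negative coefficient, so it has a zero with $\operatorname{Re}s>0$. By Hurwitz's theorem such a zero persists in (8), and $|1+\epsilon s|>1$ for every $\epsilon>0$. ∎

When the DER raises its output, $v_4$ rises. The estimator first fits the two sensors, and this lowers its estimate of $v_4$. The pseudo-measurements correct the sign only later. Normalization (2) turns this example into one with equal step sizes and rescaled impedances, as in the setting of [1, Lemma 3].

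## V. Conclusions

With one SE step per OPF step, additional sensors can reduce the stability margin. For time-invariant linear models and small steps, the margin that is safe for all sensor sets is exactly $\Gamma(\rho)$. We have not determined whether radial feeders with voltage sensors alone attain it. The results do not cover large steps, time-varying data, nonlinear power flow or the risk-constrained variant in [1].

## Appendix

### A. Proof of Lemma 1

Let $K=G^{-1}$ and $\epsilon\le1$. Constants $C$ may depend on the instance and the certificate, but not on $\epsilon$.

*1) A frequency inequality.* Let $s=i\omega$, $W=\omega^2$, and
$$M_1=(\lambda-s)/\sigma,\qquad M_2=(\lambda+dW)/\sigma .$$
For complex vectors $\mu$, $z$ and $u=(I+sK)z$, put
$$J=\operatorname{Re}\Big[(M_1u)^H\big(-(s+\rho)u-A^\top\mu\big)+\big((M_2+s)\mu\big)^H(Az-s\mu)\Big].$$
With $D=\lambda K+(\sigma-1)I+s(dI-K)$, expansion gives
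$$\sigma J=-(\rho\lambda-W)|u|^2-\sigma|s\mu|^2+\operatorname{Re}\big[(s\mu)^HADz\big].$$
In an orthonormal eigenbasis of $K$, (7) gives $|Dz|^2\le R|u|^2$. It also gives $R\ge0$. Completing the square in $s\mu$ yields
$$\sigma J\le\frac R{4\sigma}\big(\|A\|^2-\rho\Lambda\big)|u|^2\le0. \tag{9}$$
If $K=I$, then $Dz$ is a multiple of $u$. Below, $u$ lies in the complexified span of $\mathcal X-\mathcal X$, so only the norm of $A$ on that span is then needed.

*2) An estimate for finitely supported sequences.* Let $\iota$ denote a convex indicator function. With $\tilde u=u-u^*$ and $\tilde\mu=\mu-\mu^*$, define
$$\begin{aligned}F_1(\tilde u)&=f(u)+\mu^{*\top}Au-\tfrac\rho2|\tilde u|^2+\iota_{\mathcal X}(u),\\ F_2(\tilde\mu)&=\tfrac\phi2|\mu|^2-\mu^\top(Au^*-b)+\iota_{\{\mu\ge0\}}(\mu).\end{aligned}$$
Both functions are convex and minimized at $0$, and $F_2$ is $\phi$-strongly convex.

On $\ell_2(\mathbb Z)$, let $S$ be the unit delay and $\delta=(I-S)/\epsilon$. In this step $e=(u,\mu,z)$ denotes error variables. Consider finitely supported sequences with $\eta_1^k\in\partial F_1(u^k)$, $\eta_2^k\in\partial F_2(\mu^k)$ and
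$$\eta_1=-(\delta+\rho)u-A^\top\mu+w_1,\quad \eta_2=-\delta\mu+Az+w_2,\quad (I+\delta K)z=u+w_3. \tag{10}$$
We claim that, for sufficiently small $\epsilon$,
$$\|e\|+\|\delta e\|\le C\|w\|. \tag{11}$$

Summing the subgradient inequality over $k$ gives, for every integer $j$,
$$\langle\eta_1,u-S^ju\rangle\ge0,\qquad\langle\eta_2,\mu-S^j\mu\rangle\ge0. \tag{12}$$
Monotonicity gives $\langle\eta_1,u\rangle\ge0$ and $\langle\eta_2,\mu\rangle\ge\phi\|\mu\|^2$. Also, $\langle x,\delta x\rangle\ge0$ for every sequence $x$.

Put $N=\|\mu\|+\|w\|$. Pairing the first equation of (10) with $u$ and the third with $z$ gives $\|u\|,\|z\|\le CN$. Next pair the first with $\delta u$ and the second with $\delta\mu$, use (12), and solve the third for $\delta z$. This gives
$$\|e\|+\|\delta e\|+\|\eta_1\|+\|\eta_2\|\le CN. \tag{13}$$

Now let $s$ be the operator $(\delta-\delta^H)/2$. Its Fourier symbol is imaginary, and
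$$\delta-s=\tfrac\epsilon2\delta^H\delta. \tag{14}$$
Substituting this operator into $M_1,M_2$, with $W=-s^2$, gives operators bounded uniformly in $\epsilon$. With $E=s(p+s)^{-1}$ and $c_0=\lambda_0/p^2$,
$$\frac{\sigma_0}{p^2}M_1=c_0+c_+E+c_-E^H,\qquad \frac{\sigma_0}{p^2}M_2=c_0+\frac{\theta+d-c_0}2(E+E^H),$$
where $c_\pm=\frac12(\theta-c_0\mp1/p)$. All coefficients are nonnegative by (6).

The operator
$$E_\epsilon=\delta(p+\delta)^{-1}=\sum_{j\ge0}\frac{\epsilon p}{(1+\epsilon p)^{j+1}}(I-S^j)$$
and its adjoint are convex combinations of the operators in (12). On the level of symbols,
$$|E_\epsilon-E|=\frac{p|\delta-s|}{|p+\delta|\,|p+s|}\le\frac\epsilon2|\delta|,$$
since $\operatorname{Re}\delta\ge0$. Hence (12) and (13) imply
$$Q:=\langle\eta_1,M_1u\rangle+\langle\eta_2,(M_2+\delta)\mu\rangle\ge\frac{\lambda_0\phi}{\sigma_0}\|\mu\|^2-C\epsilon N^2. \tag{15}$$

For an upper bound, substitute (10) into $Q$. The terms containing $w_1,w_2$ are at most $CN\|w\|$. We have $-\|\delta\mu\|^2\le-\|s\mu\|^2$. By (13) and (14), replacing each of the three remaining occurrences of $\delta$ by $s$ costs at most $C\epsilon N^2$.

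Finally, replace $z$ by $z^\circ=(I+sK)^{-1}u$. The difference is
$$z-z^\circ=(I+sK)^{-1}\big(w_3-\tfrac\epsilon2K\delta^H\delta z\big).$$
Since $K\succ0$, the operator $(M_2+s)^HA(I+sK)^{-1}$ is bounded uniformly in $\epsilon$. It commutes with $\delta^H$, so this replacement costs at most $CN\|w\|+C\epsilon\|\delta z\|\|\delta\mu\|$.

By Parseval's identity, what remains of $Q$ is the average of $J$ over frequency, which is nonpositive by (9). Comparison with (15) gives $\|\mu\|^2\le C\epsilon N^2+CN\|w\|$. For small $\epsilon$ this implies $N\le C\|w\|$, and (11) follows from (13).

*3) Application to the iterates.* The optimality conditions of the two projections in (1) show that the errors satisfy (10) at every $k\ge1$, with $\eta_1^k\in\partial F_1(\tilde u^k)$, $\eta_2^k\in\partial F_2(\tilde\mu^k)$ and
$$\begin{aligned}
w_1^k&=\nabla f(u^k)-\nabla f(u^{k-1})+A^\top(\mu^k-\mu^{k-1}),\\
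w_2^k&=\phi(\mu^k-\mu^{k-1})-A(z^k-z^{k-1}),\\
w_3^k&=(z^k-z^{k-1})-(u^k-u^{k-1})+\xi^{k-1}.
\end{aligned}$$
Thus $|w^k|\le C\epsilon|(\delta e)^k|+|\xi^{k-1}|$.

Fix $0\le i<j$, and set the errors and subgradients to zero outside $i<k\le j$. The truncated error $\hat e$ satisfies (10) on $\mathbb Z$ after corrections to $w$ at $k=i+1$ and $k=j+1$. The resulting $w$ obeys
$$\|w\|\le C\epsilon\|\delta\hat e\|+\frac C\epsilon\big(|e^i|+|e^j|\big)+\Big(\sum_{k=i}^{j-1}|\xi^k|^2\Big)^{1/2}.$$
For small $\epsilon$, the first term can be absorbed in (11). Therefore
$$\sum_{k=i+1}^j|e^k|^2\le\frac C{\epsilon^2}\big(|e^i|^2+|e^j|^2\big)+C\sum_{k=i}^{j-1}|\xi^k|^2. \tag{16}$$

Take also $\epsilon\le\min\{1/\phi,1/\|G\|\}$. The sequence $u^k$ is bounded, the recursion for $z^k$ is a stable linear filter, and
$$|\mu^{k+1}|\le(1-\epsilon\phi)|\mu^k|+\epsilon|Az^k-b|.$$
So $e^k$ is bounded without noise, and bounded in mean square with noise. Taking expectations in (16) proves (4).

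Without noise, (16) shows that $e\in\ell_2$, so $e^j\to0$. Letting $j\to\infty$, the tail sums $V_i=\sum_{k\ge i}|e^k|^2$ satisfy $V_{i+1}\le c\,(V_i-V_{i+1})$ with $c=C/\epsilon^2$. Hence
$$|e^k|^2\le V_k\le(1+c)\Big(\frac c{1+c}\Big)^k|e^0|^2 .\qquad∎$$

### B. Proof of Lemma 2

The choice $\omega^2=\rho$, $h=\rho(1+\rho)$ in (3) makes $(1+s)P+h=0$ and gives $\Gamma(\rho)\le1+\rho$.

*1) Part (a), and part (b) for $\rho\le2$.* Put $\Lambda=1+\rho$, $q=1/(6\Lambda)$ and $t=W-\rho$. Choose
$$d=1,\qquad\lambda=(1+2W)/\rho,\qquad\sigma=(\Lambda+qt)/\rho .$$
Then $p^2=6\Lambda^2-\rho\ge\Lambda^2$, so (6) holds. Expansion gives
$$\begin{aligned}\rho^2\Delta_\kappa={}&qt^2\Big[\frac4\Lambda(1+\kappa^2W)-q\Big]\\&+(1-\kappa)\Big[3+\kappa+W\big(4-\rho^2(1-\kappa)\big)+2qt(1-2\kappa W)\Big].\end{aligned}$$
This is nonnegative for $\kappa=1$, which proves (a).

Let $\rho\le2$. The first bracket is at least $1+\kappa^2W\ge2\kappa\sqrt W$. The second is at least $4\kappa W(1-qt)$. This settles the case $qt\le1$. Otherwise $t>6$, so $t\ge2\sqrt W$, and the first term is at least $4qt\kappa W$. Again $\Delta_\kappa\ge0$.

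*2) Parameters for $\rho>2$.* For $\nu\ge0$ and $r>0$ with $y:=2r+\nu\le1$, define
$$T=\frac{2-\nu}y,\quad \tau=1-\frac{r\nu}T,\quad d=\frac12\Big(1+\frac{\tau r}{r+\nu}\Big),\quad W_*=\frac Td,$$
$$\lambda_*=\frac{2+r-\nu}\tau,\qquad \beta=d\lambda_*+r,\qquad R_*=y\beta .$$
We have $r\le\frac12$, $r\nu\le\frac18$ and $T\ge2-\nu\ge1+2r\ge r(2+r)$. Consequently
$$\tfrac78\le\tau\le1,\quad \tfrac12\le d\le\frac y{y+\nu},\quad W_*\ge(2-\nu)(1+\nu)\ge2,\quad \lambda_*\le2+r. \tag{17}$$
Let
$$\Phi=2(r+\nu)\beta-r^2-T=(2+r-\nu)\Big(\frac{r+\nu}\tau+r\Big)+r^2+2r\nu-T .$$
Since $\tau\le1$,
$$\Phi\ge(2-\nu)(y-1/y)+3r(r+\nu). \tag{18}$$
Call $(\nu,r)$ *admissible* if $\Phi\ge0$ and $\nu\Phi=0$. We will construct a certificate for each admissible pair, with
$$\rho=\frac{\tau W_*}{1-\nu},\qquad \Lambda=\frac{4(1+r)^2}{\tau R_*}. \tag{19}$$

These pairs cover every $\rho>2$. For $\nu=0$ we get $\rho=1/r$, $\Lambda=1+\rho$ and $r\Phi=(r+1)(3r^2+r-1)$. This covers exactly $2\le\rho\le\rho_c$.

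For each fixed $\nu\in[0,1)$, the function $\Phi$ is strictly increasing in $r$. It is negative as $r\downarrow0$, and by (18) it is positive at $y=1$. It therefore has a unique zero $r(\nu)$, which is continuous in $\nu$. Along this curve $\rho$ starts at $\rho_c$, and by (17) it tends to infinity as $\nu\to1$. So each $\rho>\rho_c$ comes from an admissible pair with $\nu>0$.

*3) Identities for admissible pairs.* The definitions give $2(r+\nu)dT=yT-r^2\nu$, and hence
$$R_*-r^2-dT=\frac{y\Phi}{2(r+\nu)}\ge0, \tag{20}$$
with equality if $\nu>0$. We also have
$$(1-d)T=\nu\beta,\qquad d(r+\lambda_*)=\tau\beta,\qquad y(1+T)=2(1+r). \tag{21}$$
The first identity is trivial for $\nu=0$. For $\nu>0$ it follows from $(1-d)T=T+r^2-R_*$ and $\Phi=0$. The second follows from the first, because $d(r+\lambda_*)=\beta-r(1-d)$. The third follows from the definition of $T$.

Put
$$\alpha=\frac{r(R_*-r-r^2)}{(1+r)^2}.$$
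We claim that $\alpha\ge r/2$. For $\nu=0$ we have $\alpha=3r^2/(1+r)$ and $r\ge1/\rho_c$, which suffices.

For $\nu>0$ we first show that $1-y\ge r\nu$. Otherwise $y>7/8$, and (18) with $\Phi=0$ gives $\frac{15}7\nu(2-\nu)>\frac32(y+\nu)$. This implies $\nu(1.3-\nu)>0.6$, which is impossible. Using also $r+\nu\le1-r$, we obtain
$$R_*-r-r^2=dT-r=\frac{(1+r)(2-y-r\nu)}{2(r+\nu)}\ge\frac{1+r}{2(1-r)}\ge\frac{(1+r)^2}2,$$
which proves the claim.

*4) The certificate and condition (6).* Write $x=W/W_*$. Use the number $d$ above, together with
$$\sigma=1+rx,\qquad \lambda=\lambda_0+(\lambda_*-\lambda_0)x,\qquad \lambda_0=\frac{\alpha\Lambda}4=\frac{r(R_*-r-r^2)}{\tau R_*}>0 .$$
Here $p^2=W_*/r$, so (6) reads $\sqrt{rW_*}\le\lambda_*-(1+r)\lambda_0$. Since $\lambda_0\le r/\tau$, the right side is at least $2-\nu-r^2$. Since $d\ge\frac12$ and $y\ge2r$, the left side is at most
$$\sqrt{2-\nu}\le\frac{3-\nu}2\le2-\nu-r .$$
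Thus (6) holds. In particular, $\lambda_0\le\lambda_*$.

*5) Condition (7) at $\kappa=0$ and $\kappa=1$.* By (19), $\lambda_*-W_*/\rho=(1+r)/\tau$, so $R=R_*$ at $x=1$. It follows that
$$R=r^2x^2+(R_*-r^2)x+\alpha(x-1)^2,$$
because both sides are quadratics that agree at $x=0,\,1,\,-1/r$. Hence, by (20),
$$\Delta_0=\alpha(x-1)^2+(R_*-r^2-dT)x\ge\alpha(x-1)^2. \tag{22}$$

Next,
$$(1-d)\Delta_0+d\Delta_1=R(1+Tx)-\big[r^2x^2+2drx\lambda+d\lambda^2+(1-d)Tx\big].$$
At $x=1$, by (21), the bracket equals $\beta(r+\tau\lambda_*+\nu)=2\beta(1+r)=R_*(1+T)$. Its derivative in $x$ there is
$$y\beta+2\tau\beta(\lambda_*-\lambda_0)=\beta(y+4-2\nu)+\frac{2r^2(1+r)}y=R_*(1+2T)+r^2(1+T),$$
which is also the derivative of $R(1+Tx)$. So the combination vanishes to second order at $x=1$. The same is true of $(1-d)\Delta_0$, because either $d=1$ or (20) is an equality.

Thus the cubic $\Delta_1$ has a double zero at $x=1$. Its constant and leading coefficients give
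$$\Delta_1=(x-1)^2\big[\alpha-\lambda_0^2+(\alpha+r^2)W_*x\big]. \tag{23}$$
Since $r(1+r)\big(R_*-r(1+r)\big)\le R_*^2/4$, we have $\lambda_0^2/\alpha\le(1+r)/(4\tau^2)<1$. Hence $\Delta_1\ge0$.

*6) Condition (7) for $0<\kappa<1$.* We have
$$\Delta_\kappa=(1-\kappa)^2\Delta_0+\kappa^2\Delta_1+2\kappa(1-\kappa)Y,$$
where
$$Y=\alpha(x-1)^2+x\big[R_*-r^2+(1-d)T-r\lambda\big].$$
It suffices to show that $Y+\sqrt{\Delta_0\Delta_1}\ge0$. By (21) and $r(1-\tau)\le\nu$,
$$R_*-r^2+(1-d)T=2(r+\nu)\beta-r^2\ge(r+\nu+\tau r)\lambda_*\ge2r\lambda_* .$$
Also $\lambda\le\lambda_*\max\{1,x\}$. Hence $Y\ge0$ for $x\le2$.

For $x>2$, use (17), (22), (23), $\alpha\ge r/2$ and $\sqrt{1+2r}\ge1+3r/4$ to get
$$\begin{aligned}Y+\sqrt{\Delta_0\Delta_1}&\ge\frac r2(x-1)^2\Big(1+\sqrt{2x(1+2r)}\Big)-r(2+r)x(x-2)\\&\ge\frac{r(2+r)}4\Big[(x-1)^2\big(1+\sqrt{2x}\big)-4x(x-2)\Big].\end{aligned}$$
The last bracket equals $4-(x-1)^2(9-2x)/(3+\sqrt{2x})$. It is positive, since $(x-1)^2(9-2x)\le(7/3)^3$ and $3+\sqrt{2x}\ge5$. This completes the certificate and proves (b) for $\rho\le\rho_c$.

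*7) The value of $\Lambda$ when $\nu>0$.* Now $d<1$. Condition (7) at $\kappa=1$, $W=\rho$ gives
$$\frac{1+\rho}\Lambda\,4\sigma(\lambda-1)>(\lambda-1+\sigma)^2\ge\max\{0,\,4\sigma(\lambda-1)\},$$
so $\Lambda<1+\rho$.

It remains to prove $\Gamma(\rho)\le\Lambda$. The substitution $h=|P|^2/h'$ turns the quotient in (3) into
$$\frac{\big(|1+s|\,|P+h'|+|P+(1-s)h'|\big)^2}{\rho h'\omega^2}.$$
Take $\omega^2=W_*$ and $h'=\rho/\tau$. Then $P+h'=h'(\nu+\tau s)$ and $P+(1-s)h'=h'(\nu-(1-\tau)s)$.

Equality in (20) gives $|\nu-(1-\tau)s|^2=\nu^2R_*/(dT)$. By (21), the equation $\Delta_1=0$ at $x=1$ reads $R_*(1+W_*)=\beta^2|\nu+\tau s|^2/(dT)$. Using (21) again,
$$|1+s|\,|\nu+\tau s|+|\nu-(1-\tau)s|=\sqrt{\frac{R_*}{dT}}\;\frac{dT(1+W_*)+\nu\beta}\beta=2(1+r)\sqrt{\frac{W_*}{R_*}} .$$
The quotient therefore equals $4(1+r)^2/(\tau R_*)=\Lambda$. ∎

### C. Proof of Lemma 3

For complex $s_0\ne0$, $h>0$ and $P=s_0(s_0+\rho)$, put
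$$t_0=-\frac{(1+s_0)P+h}{s_0\sqrt h},\qquad t_1=\frac{(1+s_0)(P+h)}{s_0\sqrt h},\qquad t=|t_0|+|t_1| .$$
Then $t_0+t_1=\sqrt h$. Suppose $L>\Gamma(\rho)$. By (3) and continuity, we can choose $s_0$ and $h$ with $\operatorname{Re}s_0>0$ and $t^2<\rho L$.

Identify $\mathbb R^4$ with $\mathbb C^2$ and $\mathbb R^2$ with $\mathbb C$. The real transpose of a complex-linear map is then its conjugate transpose. Define $x,c\in\mathbb C^2$ by $x_j=\sqrt{|t_j|/t}$ and $\bar c_j=t_j/x_j$ for $j=0,1$, with $c_j=0$ if $t_j=0$. Then $|x|=1$, $|c|=t$ and $c^Hx=\sqrt h$. With $\mathbf 1=(1,1)\in\mathbb R^2$ and $0<\kappa<1$, set
$$Au=c^Hu,\quad b=-\phi\mathbf 1,\quad f(u)=\tfrac\rho2|u|^2-\mathbf 1^\top Au,$$
$$\mathcal X=\{\zeta x:\zeta\in\mathbb C,\ |\zeta|\le1\},\qquad G=\operatorname{diag}(1/\kappa,\,1).$$
Assumptions 1 and 2 hold. The matrix $G$ results from adding sensors on the first two real coordinates. The saddle point is $u^*=0$, $\mu^*=\mathbf 1$.

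Near the equilibrium the dual projection is inactive, and the primal projection is the orthogonal projection onto $\mathbb Cx$. The iteration is therefore the Euler step for
$$\dot\zeta=-\rho\zeta-\sqrt h\,\tilde\mu,\qquad \dot{\tilde\mu}=c^Hz-\phi\tilde\mu,\qquad \dot z=G(\zeta x-z).$$
Every zero with $\operatorname{Re}s>0$ of
$$(s+\phi)(s+\rho)+\sqrt h\Big(\frac{t_0}{1+\kappa s}+\frac{t_1}{1+s}\Big)$$
is an eigenvalue of this system. For $\kappa=\phi=0$, the function is nonconstant and vanishes at $s_0$. By Hurwitz's theorem it has a zero $s$ with $\operatorname{Re}s>0$ for all sufficiently small $\kappa,\phi>0$. The Euler step then has the eigenvalue $1+\epsilon s$, whose modulus exceeds $1$ for every $\epsilon>0$.

For the scalar statement take $\mathcal X=[-1,1]$, $A=a$, $b=-\phi$, $G=1$ and $f(u)=\frac\rho2u^2-au$. The characteristic polynomial is $(s+\phi)(s+\rho)(s+1)+a^2$. By the Routh–Hurwitz criterion it has a zero with $\operatorname{Re}s>0$ when $a^2>(\rho+\phi)(1+\phi)(1+\rho)$. This holds for small $\phi$ if $L>1+\rho$. ∎

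### D. Proof of the Bounds (5)

Let $W=\omega^2$, so that $(1+s)P=s(\rho-W)-(1+\rho)W$. By the triangle inequality, the numerator in (3) is at least
$$|2(1+s)P+(2+s)h|^2=8(\rho-2)hW+4\big(h-(\rho-1)W\big)^2+W(h-2\rho-2W)^2 .$$
Hence $\Gamma(\rho)\ge8-16/\rho$.

For $\rho\ge3$, take $W=2\rho/(\rho-1)\le\rho$ and $h=(1+\rho)W$. The two moduli in (3) are $\omega(\rho-W+h)$ and $\omega(\rho-W)$, and their sum is $4\rho\omega$. The quotient equals $16\rho/h=8-16/(\rho+1)$. ∎
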